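# On a randomised method with nearly linearly many scalar evaluations under monotone Newton hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

A system of $n$ equations satisfying the hypotheses of the monotone Newton theorem, with an isotone M-matrix Jacobian, is shown to be solvable from $O(n\log^{37}(n\kappa/\varepsilon))$ values of its individual components. With probability at least $1-\varepsilon$, the error is at most $\varepsilon$ times the width of the starting interval. Here $\kappa$ is the product of known bounds for the norms of the Jacobian matrix at the lower starting point and of its inverse. Arithmetic is exact, and the difference increment must be small enough. The Jacobian matrix may be full and nonsymmetric. The count is optimal up to the logarithmic factor; a single discretised Brown iteration takes $(n^2+3n)/2$ values.

Mathematics Subject Classification: 65H10, 65F08, 68W20

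## 1 Introduction

Let $F=(f_i):\mathcal D\subset R^n\to R^n$ be continuously differentiable on an open convex set. Suppose that

$$F(x)=0 \tag{1.1}$$

has to be solved from scalar values $f_i(x)$, each of them involving one component and one point.

A discretised Newton iteration spends $n^2+n$ such values. Brown [5] lowered the figure to $(n^2+3n)/2$ by treating the equations one after another, each in its own set of directions, and Brent [4] improved the efficiency by reusing the difference quotients. Under the hypotheses of the Monotone Newton Theorem (MNT), Frommer proved that Brown's method converges monotonically, and at least as fast as Newton's in the analytic case ([13], [14]). Milaszewicz [16] pursued this comparison, and stressed the smaller number of evaluations as a reason for preferring Brown's method when the Jacobian matrix is full. This raises the question of how many evaluations the MNT hypotheses really call for.

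The known results suggest that the answer is either quadratic in $n$ or sensitive to conditioning. Rabin [20] showed that solving a linear system exactly takes of the order of $n^2$ scalar products with its rows. The Jacobi and Gauss-Seidel methods avoid the Jacobian matrix, but their number of sweeps can be proportional to the condition number. For general matrices such a dependence is unavoidable with matrix-vector products, and the situation is worse if the transpose is not available [9]. The bounds for black box algorithms for maximum norm contractions [6] involve at least $n$ evaluations of the whole mapping. The fast solvers for M-matrices ([7], [1]) read all the entries. For symmetric problems, sparse approximations and preconditioners can be recovered from few linear measurements ([21], [15]), but there a product with the matrix is also a product with its transpose.

It is proved here that, for an isotone M-matrix Jacobian, a randomised method needs only

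$$O\left(n\log^{37}(n\kappa/\varepsilon)\right) \tag{1.2}$$

scalar values for the whole solution process (Theorem 6.2). With probability at least $1-\varepsilon$, its error is at most $\varepsilon$ times the width of the starting interval. The method is given the starting points and bounds for the norms of the Jacobian matrix at the lower one and of its inverse; $\kappa$ is their product. It works in exact arithmetic with a sufficiently small increment. No sparsity or symmetry is assumed, and no derivative is evaluated.

At least $n$ values are necessary, so (1.2) is optimal up to the logarithmic factor. If $\log(\kappa/\varepsilon)\le n^{1/40}$, then (1.2) is a vanishing fraction of the cost of one Brown iteration as $n\to\infty$. The exponent has not been optimised, and the result is not offered as a practical algorithm.

The difficulty is already present in the linear case. A row of an M-matrix can be estimated by sampling a few of its entries. If the matrix is ill conditioned, however, the sampling errors along slowly varying vectors accumulate, and the rows have to be known exactly in those directions. The central result is a geometric inequality (Theorem 3.2), by which $O(\log n)$ exact directions for each row are enough, on average, for any given family of vectors. Brown's idea then enters twice: each equation is evaluated in its own directions, and only a block triangular part of the preconditioned matrix is estimated accurately.

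Section 2 fixes the hypotheses and recalls three probabilistic facts. The inequality is proved in Section 3 and turned into sampling procedures in Section 4. Section 5 treats linear systems, and Section 6 reduces (1.1) to them. Open questions are collected at the end.

## 2 The Monotone Newton Theorem

Inequalities between vectors or matrices are componentwise, except that $\preceq$ is the order of quadratic forms. The vector of ones is $e$, and the unit vectors are $e^j$. The Euclidean norm is $|\cdot|$, the spectral norm is $\|\cdot\|$, and the maximum norm is $\|\cdot\|_\infty$. For an index set $J$, the coordinate projection is $P_J$. See [3] for M-matrices.

The *MNT hypotheses* are the following. There are points $x^0\le y^0$ with

$$\langle x^0,y^0\rangle:=\{x: x^0\le x\le y^0\}\subset\mathcal D\ ,\qquad F(x^0)\le 0\le F(y^0)\ ,$$

and on this interval $F'$ is isotone and its values are nonsingular M-matrices. Then (1.1) has a unique solution $y^*$ in the interval ([18], 13.3).

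Throughout, $\kappa\ge1$, $0<\varepsilon<1/2$, and

$$L:=L_0+\log(n\kappa/\varepsilon)\ ,$$

where $L_0$ is a sufficiently large absolute constant. The constants implied by $O(\cdot)$ in estimates involving $L$ are absolute and do not depend on $L_0$. A statement holds *with high probability* if, conditionally on the past, it fails with probability at most $\exp(-cL^2)$ for an absolute $c>0$. Any $\exp(O(L))$ such statements hold simultaneously with high probability. Procedures are stopped if they exceed their stated budgets.

**Lemma 2.1** *The following hold.*

*(i) Let $X_1,\dots,X_S$ be independent positive semidefinite matrices of order $d$, with $\mathbb E X_k=I$ and $\|X_k\|\le r$. Then $\sum X_k\succeq (S/2)I$, except with probability at most $d\exp(-S/(8r))$.*

*(ii) Let $Z_k$ be independent centred matrices of order $n$ with $\|Z_k\|\le r$. Suppose that $\sum\mathbb E Z_kZ_k^t$ and $\sum\mathbb E Z_k^tZ_k$ have norm at most $\nu$. Then*

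$$\Pr\Big(\Big\|\sum Z_k\Big\|\ge s\Big)\le 2n\exp\Big(-\frac{s^2/2}{\nu+rs/3}\Big)\ .$$

*(iii) Let $\zeta$ be a random unit vector with finitely many values, and let $N$ be the span of $s$ further independent copies of $\zeta$. For every subspace $V$ of dimension at most $k$,*

$$\mathbb E\,\mathrm{dist}(\zeta,N)^2\le \mathbb E\,\mathrm{dist}(\zeta,V)^2+k/s\ .$$

Proof. (i) and (ii) are the matrix Chernoff and Bernstein inequalities [22]. (iii) is the sampling theorem of Frieze, Kannan and Vempala [12], in the form given in [10], applied to the matrix with rows $\Pr(\zeta=z)^{1/2}z^t$. ∎

## 3 A Geometric Inequality

The next lemma provides every finite set with tangent spaces of logarithmic dimension. Its proof uses power diagrams with prescribed masses (see [2]) and the maximum entropy property of Gaussian laws. The use of supporting planes is modelled on the Alexandrov-Bakelman-Pucci estimate for elliptic equations.

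**Lemma 3.1** *Let $z_0,\dots,z_n$ be points of a finite dimensional Euclidean space $H$. There exist numbers $\psi_i$, vectors $g_i\in H$ and subspaces $V_i\subset H$ such that*

$$|g_i|^2\le 2\log(n+1)\ ,\qquad \dim V_i\le 4\log(n+1)\ ,$$

*and, for all $i$ and $j$,*

$$\mathrm{dist}(z_i-z_j,V_i)\le 2\left[\psi_j-\psi_i+g_i^t(z_i-z_j)\right]\ . \tag{3.1}$$

Proof. Coinciding points can share their data, so let the points be distinct, $N\le n+1$ in number. Let $g$ be a standard Gaussian vector in $H$, and consider

$$\Phi(\psi):=\mathbb E\max_j\,(g^tz_j-\psi_j)+\frac1N\sum_j\psi_j\ .$$

This convex function does not change when a constant is added to $\psi$, and it is at least $\frac1N\sum\psi_j-\min\psi_j$. Hence it attains its minimum. Ties in the maximum have probability zero, so $\Phi$ is differentiable. At a minimum point, each of the convex cells

$$K_i:=\{g:\ \psi_j-\psi_i+g^t(z_i-z_j)\ge0\ \text{ for all } j\}$$

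therefore has probability $1/N$.

Let $g_i$ and $C_i$ be the mean and covariance of $g$ conditioned on $K_i$, and let $d:=\dim H$. The conditioned law has differential entropy

$$-\log N+\tfrac d2\log 2\pi+\tfrac12\left(|g_i|^2+\mathrm{tr}\,C_i\right)\ .$$

This does not exceed the entropy $\frac d2\log2\pi+\frac d2+\frac12\log\det C_i$ of a Gaussian law with the same covariance. In terms of the eigenvalues $\lambda_k$ of $C_i$,

$$|g_i|^2+\sum_k(\lambda_k-1-\log\lambda_k)\le 2\log N\ .$$

All the terms are nonnegative, and those with $\lambda_k<1/4$ exceed $1/2$. Let $V_i$ be spanned by the eigenvectors with $\lambda_k<1/4$. The bounds for $g_i$ and $\dim V_i$ follow.

Conditioned on $K_i$, the variable $Y:=\psi_j-\psi_i+g^t(z_i-z_j)$ is nonnegative. The function $p(s):=\Pr(Y\ge s)$ is log-concave [19] and $p(0)=1$, so that $p(s+s')\le p(s)p(s')$ for $s,s'\ge0$. Integration in $s$ and $s'$ gives $\mathbb EY^2\le2(\mathbb EY)^2$. Consequently

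$$\tfrac14\,\mathrm{dist}(z_i-z_j,V_i)^2\le (z_i-z_j)^tC_i(z_i-z_j)=\mathrm{Var}\,Y\le(\mathbb EY)^2\ ,$$

which is (3.1). ∎

Let $M$ have nonpositive off-diagonal entries, with $Me\ge0$. Define the nonnegative weights $m_{ij}:=-M_{ij}$ for $j\ne i$, $m_{ii}:=0$ and $m_{i0}:=(Me)_i$. With the convention $x_0:=0$,

$$(Mx)_i=\sum_{j=0}^n m_{ij}(x_i-x_j)\ . \tag{3.2}$$

The same formula defines $(Mz)_i\in H$ for points $z_1,\dots,z_n\in H$ and $z_0:=0$.

**Theorem 3.2** *Let $M$ be as above, and let $\pi\ge0$ satisfy $\pi^tM\ge0$. For $z_1,\dots,z_n\in H$ and $z_0:=0$, the subspaces of Lemma 3.1 satisfy*

$$\sum_{i=1}^n\pi_i\sum_{j=0}^n m_{ij}\,\mathrm{dist}(z_i-z_j,V_i)\le 4\sqrt{2\log(n+1)}\ \sum_{i=1}^n\pi_i\,|(Mz)_i|\ . \tag{3.3}$$

Proof. Normalise $\psi_0=0$. By (3.1) and (3.2), the left side is at most

$$2\sum_i\pi_i\,g_i^t(Mz)_i-2\pi^tM\psi\ .$$

Inequality (3.1) with $i=0$ gives $\psi_j\ge g_0^tz_j$. Since $\pi^tM\ge0$,

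$$\pi^tM\psi\ge\sum_j(\pi^tM)_j\,g_0^tz_j=\sum_i\pi_i\,g_0^t(Mz)_i\ .$$

The left side of (3.3) is thus at most $2\sum_i\pi_i(g_i-g_0)^t(Mz)_i$. ∎

Remark. The sum defining $(Mz)_i$ may involve an arbitrary amount of cancellation. The theorem says that, on average, nearly all of it takes place inside the small subspaces $V_i$. What lies outside can be sampled.

## 4 Sampling the Rows of an M-matrix

In this section, and in the next one up to Theorem 5.3, $A$ is an unknown matrix with

$$a_{ii}=1\ ,\qquad a_{ij}\le0\quad(i\ne j)\ ,\qquad Ae\ge e/\kappa\ . \tag{4.1}$$

A *product* is one number $(Ax)_i$, for an index $i$ and a vector $x$ chosen by the method.

A *state* consists of known positive vectors $\sigma,u,w$ and a known matrix $R$. Let $\Sigma,U,W$ be the diagonal matrices of these vectors, and set

$$M:=A+\Sigma\ ,\quad \pi^t:=e^tM^{-1}\ ,\quad \omega_i:=\pi_i/u_i\ ,\quad B: =UMR\ ,\quad\Delta:=B-I\ .$$

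With $\sigma_0:=2nL^2$, the state is *admissible* if $\sigma\le\sigma_0e$ and

$$\|\Delta\|\le L^{-2}\ ,\qquad e\le w\le\omega\le4w\ ,\qquad |w|^2\le2n\ . \tag{4.2}$$

Thus $R$ is a preconditioner for the rows scaled by $u$. The scaling follows the unknown vector $\pi$, except for the factors $w_i$, which lower the weight of rows that are expensive to estimate.

An admissible state is fixed for the rest of the section. Since

$$(1+\sigma_0)^{-1}e^t\le\pi^t\le e^tA^{-1}\le n\kappa\,e^t\ , \tag{4.3}$$

we have $\max u_i/\min u_i\le\exp(4L)$, and the matrices $M^{\pm1}$, $U^{\pm1}$ and $R=M^{-1}U^{-1}B$ have norms $\exp(O(L))$.

For known numbers $\rho_j\ge0$, any partial sum of $\sum_jm_{ij}\rho_j$ costs one product. By repeated halving of the index set, $O(L)$ products therefore suffice to draw $j$ with probability proportional to $m_{ij}\rho_j$.

Let $H\subset R^n$ be a known subspace of dimension $d\ge1$, with orthogonal projection $Q$. Let $z_i\in H$ be the $i$-th row of $RQ$, and $z_0:=0$. Given subspaces $V_i\subset H$, let $\xi_{ij}$ be the component of $z_i-z_j$ orthogonal to $V_i$, and set

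$$t_i:=u_i\sum_jm_{ij}|\xi_{ij}|\ ,\qquad\gamma:=\sum_iw_it_i\ .$$

These numbers cost $n$ products. If $t_i>0$, a *sample from row $i$* is the unit vector $\zeta:=\xi_{ij}/|\xi_{ij}|$, where $j$ is drawn with probability proportional to $m_{ij}|\xi_{ij}|$. By (3.2), $t_i\,\mathbb E\zeta$ is the component orthogonal to $V_i$ of the $i$-th row of $BQ$. The component in $V_i$ is obtained exactly from $\dim V_i$ products.

Suitable subspaces can be found by adaptive sampling, in the manner of [10] and [11].

**Lemma 4.1** *With high probability, $O(nL^5)$ products yield subspaces $V_i$ of dimension $O(L^2)$ for which*

$$\gamma\le200\sqrt{Lnd}\ . \tag{4.4}$$

Proof. Let $V_i^*$ be the subspaces of Lemma 3.1, of dimension at most $k:=\lceil4L\rceil$, and let $t_i^*$ be the corresponding numbers. Theorem 3.2, (4.2) and the Cauchy-Schwarz inequality give

$$\sum_iw_it_i^*\le\sum_i\omega_it_i^*\le4\sqrt{2L}\ |\omega|\ \|B\|\sqrt d\le40\sqrt{Lnd}\ .$$

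Start with $V_i=0$. In one pass, take $16k$ samples from each row with $t_i>0$ and adjoin them to $V_i$. If $\overline V$ is the projection of $V_i^*$ onto the old $V_i^\perp$, a sample satisfies

$$\mathbb E\,\mathrm{dist}(\zeta,\overline V)^2\le\mathbb E\,\mathrm{dist}(\zeta,\overline V)\le t_i^*/t_i\ .$$

The new value $t_i'$ is $t_i$ times the mean distance from $\zeta$ to the span of the samples. By Lemma 2.1-(iii),

$$\mathbb E\,t_i'\le t_i\left(\frac{t_i^*}{t_i}+\frac1{16}\right)^{1/2}\le\frac{t_i}2+t_i^*\ .$$

Initially $\gamma\le\exp(O(L))$. After $O(L)$ passes, therefore, $\mathbb E\gamma\le100\sqrt{Lnd}$, and (4.4) holds with probability at least $1/2$. This has cost $O(nL^3)$ products. Since (4.4) can be checked, it suffices to make up to $\lceil L^2\rceil$ independent attempts. ∎

**Lemma 4.2** *Let $J$ be a nonempty index set. With high probability, $O(nL^{25})$ products yield an index set $X$ and a way of generating independent copies of a random matrix $\widehat B$, at $O(nL^{25})$ products each, such that:*

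*(i) $\sum_{i\in X}w_i^2\le L^{-8}|J|$.*

*(ii) The rows of $\widehat B$ are independent, $\mathbb E\widehat B=BP_J$, and for every $x$,*

$$\mathbb E\,|W(\widehat B-BP_J)x|^2\le L^{-22}|x|^2\ .$$

*(iii) Each copy satisfies $\|(I-P_X)(\widehat B-BP_J)\|\le L^{-6}$ with high probability.*

Proof. Set $S:=\lceil2\cdot10^5nL^{23}\rceil$. Consider first one subspace $H$, with $V_i$ as in Lemma 4.1. If $\gamma=0$, then $BQ$ is obtained exactly and we set $H':=0$. Otherwise let $\lambda:=\gamma/S$. By (4.4),

$$\lambda\le L^{-22}\ ,\qquad 5\lambda\gamma\le L^{-22}d\ . \tag{4.5}$$

Estimate the $i$-th row of $BQ$ by its exact component in $V_i$ plus $t_i$ times the mean of $s_i:=\lceil w_it_i/\lambda\rceil$ samples. This is unbiased and uses at most $S+n$ samples in all. Moreover $t_i/s_i\le\lambda/w_i$ whenever $t_i>0$. With $\Gamma_i:=\mathbb E\zeta\zeta^t$ for a sample from row $i$, the covariance $C_i$ of the $i$-th estimated row satisfies

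$$C_i\preceq\frac{\lambda t_i}{w_i}\Gamma_i\ ,\qquad\sum_iw_i^2C_i\preceq\lambda\gamma\,\Gamma\ ,\qquad\Gamma:=\sum_i\frac{w_it_i}\gamma\Gamma_i\ . \tag{4.6}$$

The directions in which $\Gamma$ is large are located in advance. Draw $S$ auxiliary samples, choosing each time row $i$ with probability $w_it_i/\gamma$, and let $\widehat\Gamma$ be the mean of the matrices $\zeta\zeta^t$. On $H$, the matrices

$$(\Gamma+I/d)^{-1/2}(\zeta\zeta^t+I/d)(\Gamma+I/d)^{-1/2}$$

have mean $I$ and norm at most $d+1$. By Lemma 2.1-(i), with high probability $\Gamma\preceq2\widehat\Gamma+I/d$ on $H$. Let $H'$ be spanned by the eigenvectors of $\widehat\Gamma$ with eigenvalue greater than $2/d$. As $\widehat\Gamma$ has trace one, $\dim H'<d/2$. For $x\in H$ orthogonal to $H'$ we have $x^t\Gamma x\le5|x|^2/d$, whence

$$\sum_iw_i^2\,x^tC_ix\le L^{-22}|x|^2\ . \tag{4.7}$$

Now let $H_0$ be the range of $P_J$, and $H_{k+1}:=H_k'$. The sequence reaches $0$ after $O(L)$ steps. Attach the index $k$ to the quantities of $H_k$, and define

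$$\widehat B:=\sum_k\widehat B_k(Q_k-Q_{k+1})\ ,$$

where the $\widehat B_k$ are independent estimates of $BQ_k$ made from fresh samples. The projections $Q_k-Q_{k+1}$ are mutually orthogonal and add up to $P_J$, so (4.7) gives (ii).

Let $\rho_i:=\sum_k\lambda_kt_{i,k}/w_i$ and $X:=\{i:\rho_i>L^{-14}\}$. By (4.5),

$$\sum_iw_i^2\rho_i=\sum_k\lambda_k\gamma_k\le L^{-22}|J|\ ,$$

which gives (i).

Finally, write the matrix in (iii) as a sum of independent centred terms $Z$, one for each sample. Each has a single nonzero row and norm at most $2L^{-22}$. The matrix $\sum\mathbb EZZ^t$ is diagonal, with entries at most $L^{-14}$ by (4.6) and the definition of $X$. By (ii) and $w\ge e$, the matrix $\sum\mathbb EZ^tZ$ has norm at most $L^{-22}$. Lemma 2.1-(ii) bounds the probability of failure by $2n\exp(-L^2/4)$.

The cost comes from $O(L)$ subspaces with $O(S)$ samples each, at $O(L)$ products per sample. ∎

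The vector $\omega$ solves a transposed system, for which no products are available. Each of its components can nevertheless be estimated.

**Lemma 4.3** *With high probability, $O(nL^{28})$ products yield $\widehat\omega$ with $\|\widehat\omega-\omega\|_\infty\le1/4$.*

Proof. Apply Lemma 4.2 with $J=\{1,\dots,n\}$, and take $m:=\lceil L\rceil$ independent copies $\widehat B^{(k)}$. For a fixed $j$, put $p^0:=e^j$ and $p^k:=(I-\widehat B^{(k)})p^{k-1}$. By (4.2) and Lemma 4.2-(ii), $\mathbb E|p^k|^2\le9^{-k}$.

The row vector $\omega^tB=e^tR$ is known, and

$$e^tR\sum_{k=0}^{m-1}p^k-\omega_j=\sum_{k=1}^m\omega^t(B-\widehat B^{(k)})p^{k-1}-\omega^tp^m\ .$$

The rows of $B-\widehat B^{(k)}$ are centred, and independent of each other and of $p^{k-1}$. Since $\omega\le4w$, the $k$-th term of the sum on the right has mean square at most $16L^{-22}9^{1-k}$. The root mean square of the right side is thus at most

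$$6L^{-11}+4\sqrt{2n}\ 3^{-m}\le1/8\ .$$

So $e^tR\sum_{k<m}p^k$ is within $1/4$ of $\omega_j$ with probability at least $3/4$. Let $\widehat\omega_j$ be a median of $\lceil L^2\rceil$ independent repetitions. The same copies serve for all $j$. ∎

Lemma 4.2 leaves the rows in $X$ undetermined. As in Brown's elimination, these rows will only be estimated in a smaller set of directions. The remaining part of them is damped by a change of scale.

**Lemma 4.4** *With high probability, $O(nL^{26})$ products yield a diagonal matrix $D$, with $1/3\le D_{ii}\le1$, and a matrix $K$ such that*

$$\sum_{i:\,D_{ii}\ne1}w_i^2\le nL^{-8}\ ,\qquad\|D\Delta D^{-1}-K\|\le L^{-2}-L^{-3}+O(L^{-4})\ .$$

Proof. Let $J_0:=\{1,\dots,n\}$ and $J_{a+1}:=J_a\cap X_a$, where $X_a$ is the set given by Lemma 4.2 for $J_a$. Since $|J_{a+1}|\le L^{-8}|J_a|$, the sets $I_a:=J_a\setminus J_{a+1}$ with $0\le a\le L$ form a partition. By Lemma 4.2-(iii), each block

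$$\Delta_{ab}:=P_{I_a}\Delta P_{I_b}\ ,\qquad a\le b\ ,$$

is known with an error of norm at most $L^{-6}$.

Put $\beta:=1+1/L$ and $D_{ii}:=\beta^{-a}$ for $i\in I_a$. Then $1/3\le D_{ii}\le1$, and the first inequality is Lemma 4.2-(i) for $J_0$. The blocks of $D\Delta D^{-1}$ are $\beta^{b-a}\Delta_{ab}$.

Let $\Delta^\circ$ have the blocks $\beta^{-1-|a-b-1|}\Delta_{ab}$. The Poisson kernel is a probability measure $\mu$ on the unit circle with $\int\tau^kd\mu(\tau)=\beta^{-|k|}$ for all integers $k$. With the unitary matrices $Z_\tau:=\sum_a\tau^aP_{I_a}$,

$$\Delta^\circ=\beta^{-1}\int\tau^{-1}Z_\tau\Delta Z_\tau^{-1}\,d\mu(\tau)\ .$$

Hence $\|\Delta^\circ\|\le L^{-2}/\beta=L^{-2}-L^{-3}+O(L^{-4})$.

For $a>b$, the blocks of $\Delta^\circ$ and $D\Delta D^{-1}$ coincide. Their difference is therefore a combination of the blocks $\Delta_{ab}$ with $a\le b$, with coefficients in $[0,3]$. Let $K$ be the same combination of the estimated blocks. Then

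$$\|D\Delta D^{-1}-\Delta^\circ-K\|\le3(L+1)^2L^{-6}=O(L^{-4})\ .\qquad∎$$

## 5 Linear Systems

The shift $\Sigma$ will now be removed gradually, while the state is kept admissible. Continuation in a diagonal shift is also the basis of the solvers in [7] and [1], where the matrix is known.

**Lemma 5.1** *For an admissible state, the following hold.*

*(i) $e^t(A+(1-s)\Sigma)^{-1}\le\exp(3sL)\,\pi^t$ for $0\le s\le1$.*

*(ii) $O(nL)$ products yield an index set $Y$ such that*

$$\|P_YU\Sigma R\|\le5L^2\ ,\qquad\sum_{i\notin Y}w_i^2\le24nL^{-2}\ .$$

Proof. (i) Expand the inverse in its Jacobi series. Each entry is a sum of nonnegative multiples of products of the factors $(1+(1-s)\sigma_i)^{-1}$. Each component of the left side is thus log-convex in $s$. By (4.3), its value at $s=1$ is at most $n\kappa(1+\sigma_0)\le\exp(3L)$ times its value at $s=0$.

(ii) Differentiation of (i) at $s=0$ gives $\pi^t\Sigma M^{-1}\le3L\pi^t$. The nonnegative matrix $T:=U\Sigma M^{-1}U^{-1}$ therefore satisfies $\omega^tT\le3L\omega^t$, whence

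$$w^tT\le12L\,w^t\ . \tag{5.1}$$

Notice that $U\Sigma R=TB$, so $Tw=U\Sigma RB^{-1}w$. Taking $O(L)$ terms of the Neumann series for $B^{-1}w$, at $n$ products each, we obtain $y$ with $\|y-Tw\|_\infty\le1$. Set $Y:=\{i:y_i\le(L^3+1)w_i\}$.

For $i\notin Y$ we have $(Tw)_i>L^3w_i$. By (5.1),

$$L^3\sum_{i\notin Y}w_i^2\le w^tTw\le24nL\ .$$

Also $P_YTw\le(L^3+2)w$. Together with (5.1), Schur's test gives $\|P_YT\|^2\le12L(L^3+2)$, and the bound for $P_YTB$ follows. ∎

Set $\theta:=L^{-6}$. One *round* changes an admissible state as follows.

Step 1. Compute $\widehat\omega$, $D$, $K$ and $Y$ by Lemmas 4.3, 4.4 and 5.1.

Step 2. For $i\in Y$, set $\sigma_i':=(1-\theta)\sigma_i$ and $w_i':=w_i/D_{ii}$. For $i\notin Y$, set $\sigma_i':=\sigma_i$ and $w_i':=\exp(\theta)\,w_i/D_{ii}$.

Step 3. Define $u_i'$ by $u_i'w_i':=\exp(3\theta L)\,u_iw_i$ if $\widehat\omega_i\ge2w_i$, and by $u_i'w_i':=u_iw_i$ otherwise.

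Step 4. Write $U'=\Lambda DU$ with $\Lambda$ diagonal, and set $R':=RD^{-1}(I-K)\Lambda^{-1}$.

**Lemma 5.2** *A round costs $O(nL^{28})$ products. With high probability, the new state satisfies*

$$\|\Delta'\|\le L^{-2}\ ,\qquad w\le w'\le\omega'\le4w'\ ,\qquad|w'|^2\le|w|^2+O(nL^{-8})\ .$$

Proof. Since $M'=M-\theta P_Y\Sigma$,

$$\Lambda^{-1}\Delta'\Lambda=(D\Delta D^{-1}-K)-D\Delta D^{-1}K-\theta\,DP_YU\Sigma RD^{-1}(I-K)\ .$$

Both $D\Delta D^{-1}$ and $K$ have norm $O(L^{-2})$. By Lemma 5.1-(ii), the last two terms are thus $O(L^{-4})$. The diagonal entries of $\Lambda$ lie between $\exp(-\theta)$ and $\exp(3\theta L)$. Lemma 4.4 now gives

$$\|\Delta'\|\le\exp(4\theta L)\left(L^{-2}-L^{-3}+O(L^{-4})\right)\le L^{-2}\ .$$

Next, $A+(1-\theta)\Sigma\le M'\le M$, so Lemma 5.1-(i) gives

$$\pi\le\pi'\le\exp(3\theta L)\,\pi\ .$$

Consider the ratio $\omega_i/w_i=\pi_i/(u_iw_i)\in[1,4]$. If $\widehat\omega_i\ge2w_i$, it is at least $7/4$, and the round divides it by a factor in $[1,\exp(3\theta L)]$. Otherwise it is at most $9/4$, and the round multiplies it by such a factor. In both cases it remains in $[1,4]$.

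Finally, $w\le w'$ is clear, and Lemmas 4.4 and 5.1 give

$$|w'|^2-|w|^2\le8nL^{-8}+9(\exp(2\theta)-1)\cdot24nL^{-2}=O(nL^{-8})\ .\qquad∎$$

**Theorem 5.3** *Let $A$ satisfy (4.1), with $\kappa$ known. There is a randomised preparation, using $O(nL^{35})$ products, after which the following holds with probability at least $1-\varepsilon$. For every $b$, another $O(nL)$ products yield $x$ with*

$$\|x-A^{-1}b\|_\infty\le\varepsilon\,\|A^{-1}b\|_\infty\ .$$

Proof. Start from $\sigma:=\sigma_0e$, $u:=e/(1+\sigma_0)$, $w:=e$ and $R:=I$. Then $\Delta=(A-I)/(1+\sigma_0)$ has norm at most $\sqrt n/\sigma_0\le L^{-2}$. The equation $\pi^tM=e^t$, read at the largest component of $\pi$, gives $\pi\le(2/\sigma_0)e$. With (4.3), this shows that the state is admissible.

Perform $\lceil3L^7\rceil$ rounds. By Lemma 5.2 and induction, $|w|^2\le n+O(n/L)\le2n$ throughout, and all the states are admissible. The probability of failure is less than $\exp(-L)\le\varepsilon$.

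Since $w_i$ never decreases and stays below $\exp(L)$, the index $i$ lies outside $Y$ in at most $L/\theta=L^7$ rounds. So $\sigma_i$ is reduced at least $2L^7$ times, and in the end

$$\sigma_i\le\sigma_0\exp(-2L)\le\varepsilon/(2\kappa)\ .$$

As $\|M^{-1}\|_\infty\le\kappa$, it follows that

$$\|M^{-1}b-A^{-1}b\|_\infty=\|M^{-1}\Sigma A^{-1}b\|_\infty\le\tfrac\varepsilon2\|A^{-1}b\|_\infty\ .$$

Now make $\lceil L\rceil$ steps of $x:=x+RU(b-Mx)$, starting from $x=0$. Each costs $n$ products and multiplies $U(b-Mx)$ by $-\Delta$. Since $\|b\|_\infty\le2\|A^{-1}b\|_\infty$,

$$\|x-M^{-1}b\|_\infty\le\kappa\sqrt n\,\exp(4L)\,L^{-2L}\|b\|_\infty\le\tfrac\varepsilon2\|A^{-1}b\|_\infty\ .\qquad∎$$

Remark. Let $A$ be any M-matrix for which a vector $v>0$ with $Av>0$ is known. Its diagonal costs $n$ products. The scaled matrix $(a_{ij}v_j/(a_{ii}v_i))$ satisfies (4.1) with $\kappa$ replaced by $\max_i a_{ii}v_i/(Av)_i$, and a product with it is a product with $A$. The theorem then applies. The shift argument of [1] supplies such a vector.

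**Corollary 5.4** *Let $A$ be a nonsingular M-matrix with $\|A\|_\infty\le1$ and $\|A^{-1}\|_\infty\le\kappa$. With probability at least $1-\varepsilon$, $O(nL^{36})$ products yield $v$ such that $e/6\le v\le2\kappa e$ and $Av\ge e/4$.*

Proof. For $s=2,1,\frac12,\dots$ we construct $v^s$ with

$$e/2\le(A+sI)v^s\le3e/2\ . \tag{5.2}$$

This implies $e/6\le v^s\le(3\kappa/2)e$. For $s=2$, take $v^s:=e/2$.

Given $v^s$, the remark allows systems with the matrix $A+sI$ to be solved with relative error at most $1/(100\kappa^2)$ in the maximum norm. Let $v^*:=A^{-1}e$. Then $e\le v^*\le\kappa e$ and $s(A+sI)^{-1}v^*\le v^*$. The mapping

$$x\mapsto(A+sI)^{-1}\left(e+\tfrac s2x\right)$$

is therefore a contraction with factor $1/2$ in the norm $\max|x_i|/v_i^*$. Its fixed point $(A+\frac s2I)^{-1}e$ has norm at most one. After $O(L)$ inexact iterations from $0$, the error in the maximum norm is at most $1/10$, which gives (5.2) for $s/2$.

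Stop as soon as $s\le1/(6\kappa)$; then $Av^s\ge e/4$. Theorem 5.3 has been used $O(L)$ times. The required accuracies and failure probabilities change $L$ by at most a constant factor. ∎

## 6 Nonlinear Systems

The MNT hypotheses are assumed in this section. The first lemma is auxiliary, and reduces (1.1) to linear systems built from one matrix. Its linear model restricted to a box recalls interval iterations [17]. The control of Newton steps for exponential terms in the maximum norm is borrowed from matrix scaling [8].

**Lemma 6.1** *Let $A$ satisfy (4.1), and let $A\le F'(x)$ on $\langle x^0,y^0\rangle$. Suppose that a point $z$ in this interval and a number $r>0$ with $\|z-y^*\|_\infty\le r$ are known. Then a point $z'$ in the interval with*

$$\|z'-y^*\|_\infty\le0.7\,r$$

*can be computed from $F(z)$, at the cost of $O(\log4\kappa)$ multiplications by $A$ and as many linear systems. These systems have matrices $A+D$, with $D\ge0$ diagonal, and need only be solved with relative error $1/100$ in the maximum norm.*

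Proof. Dividing $F$ and the variables by $r$, we may take $r=1$. Let $d:=y^*-z$ and $G:=\int_0^1F'(z+sd)\,ds$. Then $Gd=-F(z)$, $G_{ii}\ge1$, and $a_{ij}\le G_{ij}\le0$ for $i\ne j$.

Let $b_i$ be the point of $[-2,2]$ nearest to $f_i(z)$. Then

$$-b_i\ge d_i+\sum_{j\ne i}G_{ij}d_j\qquad\text{if }d_i>0\ , \tag{6.1}$$

and the reverse inequality holds if $d_i<0$. Indeed, this is true with $f_i(z)$ in place of $b_i$, and the right side lies in $[-2,2]$.

Put $\eta:=1/(10\log4\kappa)<1/10$. For $\lambda>0$, let $x(\lambda)$ solve

$$Ax+b+\lambda\sinh(x/\eta)=0\ , \tag{6.2}$$

where $\sinh$ acts componentwise. The solution exists and is unique, because the nonlinear Jacobi iteration for (6.2) is a contraction. The equation for a component of largest modulus gives

$$\lambda\sinh(\|x(\lambda)\|_\infty/\eta)\le2\ . \tag{6.3}$$

Let $\lambda_*:=2/\sinh(0.6/\eta)$ and $x:=x(\lambda_*)$, so that $\|x\|_\infty\le0.6$. We claim that $\mu:=\|d-x\|_\infty\le0.6$. If not, we may assume by symmetry that $d_i-x_i=\mu>0.6$ for some $i$. Then $d_i>0$ and $x_i<0.4$, whence

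$$(Ax+b)_i=-\lambda_*\sinh(x_i/\eta)\ge-2\exp(-0.2/\eta)\ge-\frac1{2\kappa}\ .$$

Write $G_{ij}=\vartheta_ja_{ij}$ with $0\le\vartheta_j\le1$ for $j\neq i$. Since $|x_j-\vartheta_jd_j|\le\max(|x_j|,|x_j-d_j|)\le\mu$, (6.1) gives

$$\mu\le\frac1{2\kappa}+\sum_{j\ne i}a_{ij}(x_j-\vartheta_jd_j)\le\frac1{2\kappa}+\Big(1-\frac1\kappa\Big)\mu\ .$$

Thus $\mu\le1/2$, a contradiction.

It remains to approximate $x(\lambda_*)$ within $\eta$. For a diagonal $D\ge0$, inspection of a component of largest modulus shows that

$$|((A+D)y)_i|\le c\,D_{ii}\ \text{ for all } i\quad\text{implies}\quad\|y\|_\infty\le c\ . \tag{6.4}$$

The Jacobian matrix of (6.2) is $A+D$ with $D_{ii}=(\lambda/\eta)\cosh(x_i/\eta)$. Differentiating (6.2) and using (6.4), we obtain

$$\|dx(\lambda)/d\log\lambda\|_\infty\le\eta\ .$$

Moreover, for $|s|\le1$,

$$|\sinh(a+s)-\sinh a-s\cosh a|\le(\exp(1)-2)\cosh a\le0.72\cosh a\ .$$

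By (6.4), a Newton step from a point within $\eta$ of $x(\lambda)$ ends within $0.72\eta$ of it. The step has length at most $2\eta$, so its inexact version ends within $0.74\eta$. We may then decrease $\log\lambda$ by up to $1/4$ and still be within $\eta$ of the solution.

By (6.3), the process can start at $0$ with $\lambda=2/\sinh1$. It reaches $\lambda_*$ in $O(1/\eta)$ steps, with a point $\tilde x$ such that $\|d-\tilde x\|_\infty\le0.7$. Let $z'$ be the componentwise projection of $z+\tilde x$ onto $\langle x^0,y^0\rangle$. ∎

**Theorem 6.2** *Assume the MNT hypotheses, and let numbers $\alpha$ and $\kappa$ be known such that*

$$\|F'(x^0)\|_\infty\le\alpha\ ,\qquad\|F'(x^0)^{-1}\|_\infty\le\kappa/\alpha\ .$$

*There is a randomised method in exact arithmetic, with input $x^0,y^0,\alpha,\kappa$, a number $0<\varepsilon<1/2$ and an increment $h>0$, that uses*

$$O\left(n\log^{37}(n\kappa/\varepsilon)\right)$$

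*values $f_i(x)$ and no other information on $F$. For every sufficiently small $h$, its output $z$ satisfies*

$$\|z-y^*\|_\infty\le\varepsilon\,\|y^0-x^0\|_\infty \tag{6.5}$$

*with probability at least $1-\varepsilon$.*

Proof. Divide $F$ by $2\alpha$, so that $A_0:=F'(x^0)$ has $\|A_0\|_\infty\le1/2$ and $\|A_0^{-1}\|_\infty\le2\kappa$.

Suppose first that exact products are available for a nonsingular M-matrix $A$ with

$$A\le A_0\ ,\qquad\|A\|_\infty\le1\ ,\qquad\|A^{-1}\|_\infty\le4\kappa\ . \tag{6.6}$$

By isotonicity, $A\le F'(x)$ on $\langle x^0,y^0\rangle$. Obtain $v$ from Corollary 5.4. Replace the variables by $x_i/v_i$ and the components by $f_i/(a_{ii}v_i)$. The hypotheses of Lemma 6.1 then hold, with $O(\kappa)$ in place of $\kappa$.

Start from $z=x^0$ and $r=\max_i(y_i^0-x_i^0)/v_i$. Since $\max v_i/\min v_i=O(\kappa)$, (6.5) is reached after $O(L)$ applications of the lemma. They require $O(nL)$ function values and $O(L^2)$ linear systems. After its rows are divided by their diagonal entries, each matrix $A+D$ again satisfies (4.1). Apply Theorem 5.3 to each, with $\varepsilon/L^3$ in place of $\varepsilon$. In all, $N=O(nL^{37})$ products are used, and the probability of failure can be kept below $\varepsilon/4$.

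The products will now be replaced by difference quotients. Let $\tau:=1/(8n\kappa)$, let $Z$ be a matrix of independent standard Gaussian variables, and consider

$$A:=A_0-\tau ee^t+(\tau/L)Z\ .$$

Except with probability $2n^2\exp(-L^2/2)\le\varepsilon/4$, we have $A_0-2\tau ee^t\le A\le A_0$. In that case $A$ has nonpositive off-diagonal entries, $\|A-A_0\|_\infty\le1/(4\kappa)$, and $A(A_0^{-1}e)\ge e/2$. So $A$ is a nonsingular M-matrix satisfying (6.6). Run with exact products of this random matrix, the method fails with probability at most $\varepsilon/2$.

For each row, keep an orthonormal basis of the span of the vectors by which it has been multiplied. A new product then needs at most one new number $(Aq)_i$, where $q$ is a unit vector orthogonal to that basis. Conditionally on the past, this number is Gaussian, with mean $(A_0q)_i-\tau e^tq$ and standard deviation $\tau/L$. The actual method uses instead

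$$\frac{f_i(x^0+hq)-f_i(x^0)}h-\tau e^tq+\frac\tau L\,g\ ,$$

where $g$ is a fresh standard Gaussian variable. Once $F(x^0)$ is known, this costs one function value.

Let $\delta(h)$ be the largest error of the difference quotient as an approximation of $(A_0q)_i$, over all $i$ and all unit vectors $q$. Then $\delta(h)\to0$ as $h\to0$. The two conditional laws are Gaussian with the same variance, so their total variation distance is at most $L\delta(h)/\tau$. The laws of the two outputs thus differ by at most $NL\delta(h)/\tau$, which is below $\varepsilon/2$ for small $h$. ∎

Remark. Suppose that the gradients of the $f_i/\alpha$ have Lipschitz constant $\ell$ on a ball around $x^0$ of radius $h$ contained in $\mathcal D$. Then it suffices that $\ell h\le c\,\varepsilon/(n^2\kappa L^{38})$, with an absolute $c>0$. The number of evaluations depends neither on $h$ nor on $\ell$.

Remark. No method attains (6.5) in this generality with fewer than $n$ values if $\varepsilon<1/3$. Take $F(x)=x-c$ on $\langle0,e\rangle$, with $c$ uniformly distributed. Some component is never evaluated, and its zero is guessed within $\varepsilon$ with probability at most $2\varepsilon$.

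## 7 Final Remarks

Under the MNT hypotheses, and with randomisation allowed, the freedom to evaluate one equation at a time permits much more than Brown's saving of one half. The number of values needed is linear in $n$, up to a power of $\log(n\kappa/\varepsilon)$. This does not conflict with Rabin's bound, which concerns exact solutions. Once the existence of $y^*$ is granted, isotonicity has been used only through the inequality $F'(x^0)\le F'(x)$.

The work between evaluations is polynomial in $n$ and $L$, if arithmetic operations, elementary functions, random draws and symmetric eigendecompositions of order $n$ are taken as elementary steps. The cells of Lemma 3.1 are never computed. Nevertheless, the constants are large and rounding errors have not been analysed, and no numerical examples are given.

Several questions remain open. One is the true power of the logarithm in (1.2). Another is whether a deterministic method can attain a subquadratic count with logarithmic dependence on $\kappa$. Finally, the method distributes its evaluations unevenly among the equations, and it would be interesting to know whether polylogarithmically many evaluations of the whole vector $F$ are also enough.
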